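# Unravelling of Time-of-Use Offers: the Exact Worst-Case Exponent under Thin Margins, with or without Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-of-use (ToU) tariff undercharges some load shapes, and the clients who have those shapes are the first to accept it. We ask what share of the pointwise profit is certain to survive this self-selection in the bilevel model of Bulaich Mehamdi, van Ackooij, Brotcorne, Gaubert and Jacquet. We take a linear supply cost, no price bounds, an outside tariff equal to cost plus a margin $\xi$, and flexibility at most $a\xi$ per unit of energy. Fix any schedule set, any cost profile that is not itself a ToU tariff, and any full-dimensional polytope of load shapes. If $a$ is below an explicit least-squares threshold, the worst-case share is $\exp(-\kappa\mathcal I/\xi+O(\log(1/\xi)))$ as $\xi\to0$. Otherwise it is zero for small $\xi$. Here $\mathcal I$ is an explicit max–min, $\kappa=1$ for hard participation, and $\kappa=2$ for quadratically regularized participation. Menus of any fixed size leave the exponent unchanged, and under hard participation so do menus of unlimited size. For rigid clients with arbitrary loads we also find the exponent for proportional margins. Finally, for rigid clients and identical days of $T$ steps, rotating through $T-1$ two-period tariffs with at most two blocks per period removes the loss, whereas with $T-2$ the exponential law persists for almost every cost profile.

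## 1 Introduction

### 1.1 Context and motivation

In the model of [BvAB+26], a retailer chooses a ToU schedule together with its price levels. Each client may shift load and may also decline the offer. The relative profit lost by using a ToU tariff instead of one price per time step is called the *price of representability* (PoR). On simulated French households facing a cost-indexed outside tariff, it is estimated there at $0.6\%$ to $13.8\%$.

These estimates concern one population, and the right to decline suggests that others could be far worse. Within a period, the price is constant while the cost is not. The offer is therefore most attractive to clients who consume in the costly hours of each period. Raising the price to cover their cost drives the profitable clients away, as in Akerlof's market for lemons [Ake70].

The retailer is better equipped than Akerlof's buyer. It knows the population, it can redraw the periods, and it can post a menu of offers. Our question is how far a ToU offer can unravel despite these instruments, and which of them help.

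### 1.2 Contribution

We study the smallest ratio of ToU profit to pointwise profit over all populations satisfying Assumption 1 below. The supply cost is linear and price levels are unbounded.

- *Exact exponent.* We define an index $\mathcal I$ from the cost profile, the schedule set, the load shapes and the flexibility bound. If the cost is not a ToU tariff, the ratio equals $e^{-\kappa\mathcal I/\xi}$ up to factors polynomial in $1/\xi$. It drops to zero at a sharp flexibility threshold (Corollary 3.6). Quadratic regularization doubles the exponent.
- *Menus.* Under hard participation, a single population defeats all ToU menus at once. Under regularization, $m$ offers improve our upper bound by at most a factor $m$ (Theorem 3.5). The main tool is a bound on information rents, proved by an injection between consecutive layers of a lattice (Lemma 3.4).
- *Proportional margins.* For rigid clients with arbitrary loads and the outside tariff $(1+\xi)c$ used in the experiments of [BvAB+26], the ratio is $\rho^{-(\kappa+o(1))/\xi}$, where $\rho$ is the value of a matrix game (Theorem 4.2).
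- *What helps.* For rigid clients, freedom to choose the schedule can strictly lower the exponent, and does so on the French cost profile (Section 5). On identical days, rotating two-period schedules removes the loss, and $T-1$ days are generically needed (Proposition 4.3).

### 1.3 Related Work

1. *Coarse electricity tariffs.* The efficiency loss of a simple tariff is usually measured by how well it fits marginal cost in the least-squares sense [Hog14, JKSvB20, Ast21]. Here that fit determines the flexibility threshold, while the exponent depends on a one-sided, worst-case fit. Self-selection in electricity retail is discussed in [JT06, Bor13], and welfare-maximizing menus of plans are studied in [GKPV26]. The quadratic regularizer comes from [JvAAG24].

2. *Worst cases under adverse selection.* Distributions that make a seller indifferent between prices appear in [BBM15] and, for interdependent values, in [KZ23]. Randomized prices are the standard dual tool [BS08, Du18]. For one-dimensional types and hard participation, our two constructions reduce to these ideas, and we claim no novelty for that case. Durvasula and Roughgarden [DR26] bound equilibrium gains from trade in lemons markets for a single item. Our difficulty is that the retailer chooses the direction in which types are sorted, and a menu sorts them in many directions at once.

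3. *Screening.* Lemma 3.4 uses the monotonicity of choices [Roc87] and the summation by parts of [Mye81]. Its layered geometric weights resemble the independent exponential signals of [BD21]. Guruganesh, Schneider and Wang [GSW21] compare menus with single contracts in the worst case, in a different principal–agent model.

We know of no earlier determination of this exponent for ToU tariffs or their menus.

Section 2 states the model and Section 3 proves the law. Section 4 treats rigid clients, Section 5 evaluates the index on the French data, and Section 6 concludes.

## 2 Electricity pricing model

There are $T\ge2$ time steps, and supplying a load $x$ costs $\langle c,x\rangle$. We write $\mathbf 1$ for the all-ones vector, $P$ for the orthogonal projection onto $\mathbf 1^\perp$, $\mathbf e_l$ for unit vectors, and $\Pi$ for Euclidean projections. Norms are Euclidean.

### 2.1 Feasible pricing strategies

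A schedule $h$ assigns each time step to one of $N$ nonempty periods. The tariff $p(q,h)\in\mathbb R^T$ charges $q_n$ during period $n$. For any nonempty set $\mathcal H$ of schedules, let
$$\mathcal C=\{p(q,h): h\in\mathcal H,\ q_1\le\dots\le q_N\},\qquad \delta=\min_{p\in\mathcal C}\|p-c\|=\min_{p\in\mathcal C}\|P(p-c)\|.$$
The set $\mathcal C$ is a closed cone, and $\mathcal C+\mathbb R\mathbf 1=\mathcal C$. We assume throughout that $c\notin\mathcal C$, so $\delta>0$. We omit regulatory price bounds and return to them in Remark 5.1.

### 2.2 Client's optimization problem

Client $k$ has a baseline $x_k^0$ of total energy $E_k>0$ and bounds $0\le x_k^{\rm lb}\le x_k^0\le x_k^{\rm ub}$. Let $\mathcal X_k$ be the set of loads of energy $E_k$ within these bounds, and put
$$\mathsf V_k(p)=\min_{x\in\mathcal X_k}\ \langle p,x\rangle+\tfrac1{2\alpha_k}\|x-x_k^0\|^2 .$$
The minimizer is $x_k^\star(p)=\Pi_{\mathcal X_k}(x_k^0-\alpha_kp)$ [BvAB+26, Theorem 3.1]. The function $\mathsf V_k$ is concave, with gradient $x_k^\star$ by Danskin's theorem. We also allow *rigid* clients, for whom $\alpha_k=0$, $x_k^\star\equiv x_k^0$ and $\mathsf V_k(p)=\langle p,x_k^0\rangle$.

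Given the outside tariff $p^0$, the client's *rent* and the *joint surplus* are
$$U_k(p)=\mathsf V_k(p^0)-\mathsf V_k(p),\qquad W_k(p)=U_k(p)+\langle p-c,x_k^\star(p)\rangle .$$
Facing a menu $p^1,\dots,p^m$, the client chooses participation levels $y_k^i$ by one of two rules.

- *Hard participation ($\kappa=1$).* The client takes an offer of largest rent if that rent is nonnegative. Ties between offers are broken arbitrarily.
- *Regularized participation ($\kappa=2$).* As in [BvAB+26, Appendix C.4], $y_k$ is the projection of $(\beta_kU_k(p^i))_i$ onto $\{y\ge0:\sum_iy^i\le1\}$, with $\beta_k>0$. Thus $y_k^i=(\beta_kU_k(p^i)-\lambda_k)_+$, where $\lambda_k\ge0$ vanishes unless $\sum_iy_k^i=1$.

For a single offer, $y_k=Y_k(U_k(p))$, where $Y_k(u)=1_{\{u\ge0\}}$ if $\kappa=1$ and $Y_k(u)=\min\{1,\beta_ku_+\}$ if $\kappa=2$.

### 2.3 Retailer's optimization problem

A population is a finite set of clients with weights $w_k>0$. A menu earns
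$$\sum_kw_k\sum_iy_k^i\,\bigl(W_k(p^i)-U_k(p^i)\bigr).$$
For a single offer this is $\sum_kw_kF_k(p)$, with $F_k=(W_k-U_k)\,Y_k(U_k)$. Let $F^\star_{\rm pw}$ be the supremum of the profit over single offers in $\mathbb R^T$. Let $F_m^\star\ge0$ be its supremum over menus of at most $m$ offers from $\mathcal C$.

Fix $a\ge0$ and a polytope $\mathcal D\subseteq\Delta=\{x\ge0:\langle\mathbf 1,x\rangle=1\}$ with vertices $v_1,\dots,v_J$. We require $\mathcal D$ to contain a ball of the hyperplane $\langle\mathbf 1,x\rangle=1$, with centre $x^\circ$ and radius $r>0$.

**Assumption 1.** The outside tariff is $p^0=c+\xi\mathbf 1$ with $\xi>0$. Every client satisfies $\alpha_k\le a\xi E_k$, and its load shape $\hat x_k=x_k^\star(p^0)/E_k$ belongs to $\mathcal D$.

**Definition 1 (Worst-case share).** $\mathcal R_{\kappa,m}(\xi)$ is the infimum of $F_m^\star/F^\star_{\rm pw}$ over all populations satisfying Assumption 1.

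In particular, $1-\mathcal R_{\kappa,1}(\xi)$ is the supremum of the PoR. The retailer optimizes after seeing the population.

Dividing the loads, the bounds and $\alpha_k$ by a positive number, while multiplying $\beta_k$ and $w_k$ by it, changes no profit. We therefore take $E_k=1$ in Section 3.

## 3 Mathematical properties and the unravelling law

**Definition 2 (Unravelling index).** For a tariff $p$ and a shape $x\in\mathcal D$, let
$$\sigma(p)=1-\tfrac a2\|P(p-c)\|^2,\qquad o_p(x)=\max_{v\in\mathcal D}\langle p-c,x-v\rangle .$$
The unravelling index is
$$\mathcal I=\max_{x\in\mathcal D}\ \inf_{p\in\mathcal C,\ \sigma(p)>0}\ \frac{o_p(x)}{\sigma(p)} .$$

The numerator is the overcharge of the shape $x$ relative to the most favoured shape. It is affine in $x$ and nonnegative on $\mathcal D$. The denominator bounds from below the fraction of the margin left after inefficient load shifting. Both are unchanged when a constant is added to $p$.

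The maximum is attained, because an infimum of affine functions is upper semicontinuous. The index is finite exactly when $a\delta^2<2$. Moreover,
$$o_p(x^\circ)\ge r\|P(p-c)\|,\tag{1}$$
so $\mathcal I\ge r\delta>0$.

**Lemma 3.1.** *Under Assumption 1, for every client and every $p\in\mathbb R^T$:*

1. *$W_k(p+s\mathbf 1)=W_k(p)$ and $U_k(p+s\mathbf 1)=U_k(p)-s$ for all $s\in\mathbb R$;*
2. *$\xi\sigma(p)\le W_k(p)\le\xi$, and $\tau\mapsto W_k(c+\tau(p-c))$ is nonincreasing on $[0,\infty)$;*
3. *$\langle p-c,\hat x_k\rangle-\xi(1-\sigma(p))\le\xi-U_k(p)\le\langle p-c,\hat x_k\rangle$.*

*Consequently $0<F^\star_{\rm pw}\le\sum_kw_k\,\xi Y_k(\xi)$.*

*Proof.* Energy is fixed, so adding $s\mathbf 1$ to a tariff adds $s$ to $\mathsf V_k$ and does not change $x_k^\star$. This gives item 1 and $\hat x_k=x_k^\star(c)$.

Put $d=p-c$ and $g(\tau)=\langle d,x_k^\star(c+\tau d)\rangle$. The function $g$ is nonincreasing, by concavity of $\mathsf V_k$. The map $x_k^\star$ is $\alpha_k$-Lipschitz, ignores constants, and has increments orthogonal to $\mathbf 1$. Hence $g$ is Lipschitz with constant $\alpha_k\|Pd\|^2\le2\xi(1-\sigma(p))$. Items 2 and 3 follow from
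$$\xi-U_k(p)=\int_0^1g(s)\,ds,\qquad \xi-W_k(c+\tau d)=\int_0^\tau\bigl(g(s)-g(\tau)\bigr)ds .$$
Finally, $F_k(p)>0$ forces $0\le U_k(p)<\xi$, so $F_k\le\xi Y_k(\xi)$. The tariff $c+\frac\xi2\mathbf 1$ earns a positive profit. ∎

### 3.1 A guarantee for every population

**Lemma 3.2 (Exponential discount).** *If $\kappa=1$, let $Y(u)=1_{\{u\ge0\}}$. If $\kappa=2$, let $Y\ge0$ vanish on $(-\infty,0]$ and be concave on $[0,\infty)$. Then, for $z,Z\ge0$,*
$$\int_0^Z(1-\tau+z)\,Y(\tau-z)\,\kappa e^{-\kappa\tau}d\tau\ \ge\ Y(1)\,(Z-z)_+^\kappa\,e^{-\kappa Z}.$$

*Proof.* For $u\ge0$ we have $(1-u)Y(u)\ge Y(1)u^{\kappa-1}(1-u)$. When $\kappa=2$, this holds because $Y(u)\ge uY(1)$ for $u\le1$ and $Y(u)\le uY(1)$ for $u\ge1$. Substitute $u=\tau-z$, and note that $\kappa u^{\kappa-1}(1-u)e^{-\kappa u}$ is the derivative of $u^\kappa e^{-\kappa u}$. ∎

**Theorem 3.3.** *Let $a\delta^2<2$ and $\omega=1+\mathcal I\sqrt{a/2}\,/r$. For every $\xi>0$,*
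$$\mathcal R_{\kappa,1}(\xi)\ge(\omega e^{\omega})^{-\kappa}\,e^{-\kappa\mathcal I/\xi}.$$

*Proof.* We construct a random ToU tariff that earns this share from each client.

*Step 1: a mixture of tariffs.* Fix $I>\mathcal I$. The relatively open sets $\{x\in\mathcal D:o_p(x)<I\sigma(p)\}$, for $p\in\mathcal C$ with $\sigma(p)>0$, cover $\mathcal D$. Take a finite subcover, given by tariffs $p^i$, and write $\sigma_i=\sigma(p^i)$. The minimax theorem gives a probability vector $\mu$ such that
$$\sum_i\mu_i\,o_{p^i}(x)\le I\bar\sigma\quad\text{for all }x\in\mathcal D,\qquad\text{where }\bar\sigma=\sum_i\mu_i\sigma_i.\tag{2}$$
Since $0\le1-\sigma_i<1$, we have $1-\sigma_i\le\sqrt{1-\sigma_i}=\sqrt{a/2}\,\|P(p^i-c)\|$. By (1) and (2), $1-\bar\sigma\le\sqrt{a/2}\,I\bar\sigma/r$, that is,
$$1/\bar\sigma\le1+I\sqrt{a/2}\,/r.\tag{3}$$

*Step 2: discounts.* Add a constant to $p^i$ so that $\min_{v\in\mathcal D}\langle p^i-c,v\rangle=\xi(1-\sigma_i)$. Fix a client $k$ and put $\ell_i=\xi-U_k(p^i)$. By item 3 of Lemma 3.1,
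$$0\le\ell_i\le o_{p^i}(\hat x_k)+\xi(1-\sigma_i).\tag{4}$$
The tariff $p^{i,\tau}=p^i+\xi(1-\sigma_i\tau)\mathbf 1\in\mathcal C$ gives the rent $\xi\sigma_iu$, where $u=\tau-\ell_i/(\xi\sigma_i)$. Its joint surplus is at least $\xi\sigma_i$. Therefore
$$F_k(p^{i,\tau})\ge\xi\sigma_i(1-u)\,Y_k(\xi\sigma_iu).$$
Apply Lemma 3.2 to $Y(u)=Y_k(\xi\sigma_iu)$, and then use $Y_k(\xi\sigma_i)\ge\sigma_i^{\kappa-1}Y_k(\xi)$. This gives
$$\int_0^ZF_k(p^{i,\tau})\,\kappa e^{-\kappa\tau}d\tau\ge\xi Y_k(\xi)\,(Z\sigma_i-\ell_i/\xi)_+^\kappa\,e^{-\kappa Z}.$$

*Step 3: averaging.* Take $Z=I/\xi+1/\bar\sigma$. By (2) and (4), $\sum_i\mu_i(Z\sigma_i-\ell_i/\xi)\ge\bar\sigma$. Jensen's inequality yields
$$\sum_i\mu_i\int_0^ZF_k(p^{i,\tau})\,\kappa e^{-\kappa\tau}d\tau\ge\xi Y_k(\xi)\,\bigl(\bar\sigma e^{-1/\bar\sigma}\bigr)^\kappa e^{-\kappa I/\xi}.$$
The tariffs $p^{i,\tau}$ and the averaging measure do not depend on $k$, and the measure has mass at most one. Summing with the weights $w_k$ and using Lemma 3.1 gives
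$$F_1^\star\ge(\bar\sigma e^{-1/\bar\sigma})^\kappa e^{-\kappa I/\xi}F^\star_{\rm pw}.$$
Use (3) and let $I\downarrow\mathcal I$. ∎

### 3.2 A population that defeats every menu

Fix integers $J,M\ge1$ and numbers $\eta_0,\dots,\eta_{M-1}>0$. Put $\Theta_j=\prod_{i<j}(1+\eta_i)^{-1}$. A *lattice population* has one client for each $k\in\mathbb Z_{\ge0}^J$ with $|k|=\sum_lk_l\le M$. We call $\{k:|k|=j\}$ the $j$-th layer. The weights are
$$w_k=\Theta_j-\Theta_{j+1}=\eta_j\Theta_{j+1}\quad(|k|=j<M),\qquad w_k=2\Theta_M\quad(|k|=M).$$
Their total $\Omega$ is at least $1$. We require three properties.

- **(L1)** For each tariff $p$, the rent $U_k(p)$ is affine in $k$. We write $\gamma(p)$ for the largest of its $J$ slopes.
- **(L2)** The surplus $W_k(p)=W(p)$ does not depend on $k$, and $W(p)\le\xi$.
- **(L3)** Some pointwise tariff has $W=\xi$ and $U_k=\xi-\xi/\kappa$ for all $k$.

Given a menu, choose for each $k$ an offer $p_k$ of largest rent. Define
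$$A_k=U_k(p_k),\qquad\chi_k=A_k^{\kappa-1}1_{\{A_k\ge0\}},\qquad\Phi=\sum_kw_k\chi_k\bigl(W(p_k)-A_k\bigr),$$
with $0^0=1$. Let $\Phi^\star\ge0$ be the supremum of $\Phi$ over all finite ToU menus and all such choices.

**Lemma 3.4 (Rent inequality).** *For a lattice population, the following hold.*

*(a) Every menu satisfies*
$$\Phi\le\sum_{|k|<M}\Theta_{|k|+1}\,\chi_k\bigl(\eta_{|k|}W(p_k)-\kappa\gamma(p_k)\bigr)+2\xi^\kappa\Theta_M(M+1)^{J-1}.\tag{5}$$

*(b) If $\kappa=2$, give all clients a common $\beta<\min_kw_k/(m\xi\Omega)$. Then, for either value of $\kappa$,*
$$F_m^\star/F^\star_{\rm pw}\le4\,m^{\kappa-1}\xi^{-\kappa}\,\Phi^\star .$$

*Proof.* *Step 1: an injection between layers.* Let $g(k)\in\mathbb R^J$ be the slope vector of the affine map $k'\mapsto U_{k'}(p_k)$. Let $l(k)$ be the smallest index at which $g(k)$ is maximal. We claim that $k\mapsto k+\mathbf e_{l(k)}$ is injective.

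Suppose $k+\mathbf e_l=k'+\mathbf e_{l'}$ with $l=l(k)<l'=l(k')$. Adding the inequalities $U_k(p_k)\ge U_k(p_{k'})$ and $U_{k'}(p_{k'})\ge U_{k'}(p_k)$ gives
$$0\le\langle g(k')-g(k),k'-k\rangle=\bigl(g_l(k')-g_{l'}(k')\bigr)+\bigl(g_{l'}(k)-g_l(k)\bigr).$$
The first bracket is negative, because $l'$ is the smallest maximizing index of $g(k')$. The second is nonpositive. This is a contradiction. If instead $l=l'$, then $k=k'$.

*Step 2: growth of rents.* For $|k|<M$, client $k+\mathbf e_{l(k)}$ can take the offer $p_k$. Its best rent is therefore at least $A_k+\gamma(p_k)$. The function $u\mapsto u_+^\kappa$ is convex and nondecreasing, with subgradient $\kappa\chi_k$ at $A_k$. Put $R_j=\sum_{|k|=j}(A_k)_+^\kappa=\sum_{|k|=j}\chi_kA_k$. By Step 1,
$$R_{j+1}\ge R_j+\kappa\sum_{|k|=j}\chi_k\gamma(p_k).$$

*Step 3: summation by parts.* It follows that
$$\sum_{j<M}(\Theta_j-\Theta_{j+1})R_j+\Theta_MR_M=R_0+\sum_{j<M}\Theta_{j+1}(R_{j+1}-R_j)\ge\kappa\sum_{|k|<M}\Theta_{|k|+1}\chi_k\gamma(p_k).$$
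Substituting in $\Phi$ gives the sum in (5), plus $\Theta_M\sum_{|k|=M}\chi_k(2W(p_k)-A_k)$. The last sum has at most $(M+1)^{J-1}$ terms, each at most $2\xi^\kappa$. This proves (a).

*Step 4: from $\Phi$ to profit.* If $\kappa=1$, then $\Phi$ is the profit of the menu, and (L3) gives $F^\star_{\rm pw}\ge\xi$.

If $\kappa=2$, then $\beta\xi<1$, and (L3) gives $F^\star_{\rm pw}\ge\beta\xi^2/4$. Consider a menu of at most $m$ offers. If some client has $\sum_iy_k^i=1$, then
$$\sum_iy_k^iU_k(p^i)\ge\|y_k\|^2/\beta\ge1/(m\beta).$$
The total profit is then at most $\xi\Omega-w_k/(m\beta)<0$. Otherwise $y_k^i=\beta U_k(p^i)_+$ for all $k$ and $i$. The profit is then $\beta$ times the sum of the values of $\Phi$ at the one-offer menus $\{p^i\}$, which is at most $m\beta\Phi^\star$. ∎

**Theorem 3.5.** *Put $b=\xi(\sqrt{2a}+a\|Pc\|)$ and $\varepsilon=2b/r$, and suppose $\varepsilon<1$.*

1. *If $a\delta^2<2$, then with $z=(1-\varepsilon)\mathcal I/\xi$,*
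$$\mathcal R_{\kappa,m}(\xi)\le60\,m^{\kappa-1}(z^2+2)^{J-1}e^{-\kappa z}.$$
*For $\kappa=1$, one population satisfies this bound for all $m$ simultaneously.*
2. *If $a\delta^2\ge2$, then $\mathcal R_{\kappa,m}(\xi)=0$.*

*Proof.* *The clients.* For a shape $\hat x\in\mathcal D$ with $\hat x\ge b\mathbf 1$, consider the client with $\alpha=a\xi$, baseline $\hat x+\alpha Pc$, and bounds $\hat x\pm b\mathbf 1$. The baseline lies within the bounds. With $B=\{d\perp\mathbf 1:\max_t|d_t|\le b\}$, the response is
$$x^\star(p)=\hat x+\Pi_B\bigl(-\alpha P(p-c)\bigr).$$
The client's shape is thus $\hat x$. By the integral formulas in the proof of Lemma 3.1, neither $U(p)+\langle p-c,\hat x\rangle$ nor $W(p)$ depends on $\hat x$.

If $\sigma(p)\ge0$, then $\alpha\|P(p-c)\|\le\xi\sqrt{2a}\le b$. The projection is then the identity along the segment from $c$ to $p$, so $W(p)=\xi\sigma(p)$. If $\sigma(p)<0$, that segment contains a point where $\sigma=0$, and item 2 of Lemma 3.1 gives $W(p)\le0$. In both cases,
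$$W(p)\le\xi\,\sigma(p)_+.\tag{6}$$

*Item 2.* The ball around $x^\circ$ lies in $\Delta$, so $x_t^\circ\ge r\sqrt{1-1/T}\ge r/2>b$ for every $t$. Take the single client of shape $x^\circ$. If $a\delta^2\ge2$, every ToU offer has $W\le0$ by (6). Accepted offers have $U\ge0$, so no menu makes a positive profit.

*Item 1.* Let $\bar x$ attain the maximum in Definition 2. Take $M=\lceil z^2\rceil$, $\eta_j=\kappa z/M$, and the clients of shapes
$$\hat x_k=\varepsilon x^\circ+(1-\varepsilon)\Bigl(\bar x+\frac1M\sum_{l=1}^Jk_l(v_l-\bar x)\Bigr),\qquad|k|\le M .$$
These shapes lie in $\mathcal D$, and their coordinates are at least $\varepsilon r/2=b$. They form a lattice population, with (L3) given by the tariff $c+(\xi/\kappa)\mathbf 1$. For every $p\in\mathcal C$, Definition 2 and (6) give
$$\gamma(p)=\frac{1-\varepsilon}M\,o_p(\bar x)\ge\frac{1-\varepsilon}M\,\mathcal I\,\sigma(p)_+\ge\frac zM\,W(p).$$
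Every term of the sum in (5) is therefore nonpositive. Also $M+1\le z^2+2$, and
$$-\log\Theta_M=M\log(1+\kappa z/M)\ge\kappa z-\frac{\kappa^2z^2}{2M}\ge\kappa z-2 .$$
Lemma 3.4(b) and $8e^2<60$ complete the proof. ∎

**Corollary 3.6 (Unravelling law).** *Fix $\mathcal H$, $c\notin\mathcal C$, $\mathcal D$ and $a$. If $a\delta^2<2$, then $0<\mathcal I<\infty$ and, as $\xi\to0$,*
$$\log\mathcal R_{\kappa,m}(\xi)=-\frac{\kappa\,\mathcal I}{\xi}+O\Bigl(\log\frac1\xi+(\kappa-1)\log m\Bigr),$$
*with a constant independent of $m$. If $a\delta^2\ge2$, then $\mathcal R_{\kappa,m}(\xi)=0$ for all small $\xi$ and all $m$.*

*Proof.* Combine Theorems 3.3 and 3.5, using $\mathcal R_{\kappa,m}\ge\mathcal R_{\kappa,1}$ and $z=\mathcal I/\xi-O(1)$. ∎

The second case explains the scaling in Assumption 1. If a fixed positive flexibility were allowed, the worst-case share would be zero for all small margins.

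## 4 Rigid clients

For $h\in\mathcal H$, let $\bar c^{\,h}$ be the least tariff with schedule $h$ that dominates $c$. Its $n$-th level is the largest cost occurring in periods $1,\dots,n$.

### 4.1 Computing the index

**Proposition 4.1.** *If $a=0$ and $\mathcal D=\Delta$, then*
$$\mathcal I=\max_{x\in\Delta}\min_{h\in\mathcal H}\langle\bar c^{\,h}-c,x\rangle=\min_\mu\max_t\sum_h\mu_h(\bar c^{\,h}_t-c_t),$$
*where $\mu$ ranges over the probability vectors on $\mathcal H$.*

*Proof.* Add a constant to $p=p(q,h)$ so that $\min_t(p_t-c_t)=0$. Then $p\ge\bar c^{\,h}$, and $o_p(x)=\langle p-c,x\rangle\ge\langle\bar c^{\,h}-c,x\rangle$. Equality holds for $p=\bar c^{\,h}$, which touches $c$. The second expression follows from the minimax theorem. ∎

The index is thus the sup-norm distance from $c$ to the convex hull of its ToU majorants. It can be computed by one linear program.

### 4.2 Proportional margins

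Let $c>0$ and $p^0=(1+\xi)c$. Define $\mathcal R^\times_{\kappa,m}(\xi)$ as the infimum of $F_m^\star/F^\star_{\rm pw}$ over all rigid populations. Put
$$\mathcal S=\{x\ge0:\langle c,x\rangle=1\},\qquad\rho=\max_{x\in\mathcal S}\min_{h\in\mathcal H}\langle\bar c^{\,h},x\rangle .$$
Since $c\notin\mathcal C$, any positive $x\in\mathcal S$ shows that $\rho>1$.

**Theorem 4.2.** *For fixed $m$, $\ \lim_{\xi\to0}\xi\log\mathcal R^\times_{\kappa,m}(\xi)=-\kappa\log\rho$.*

*Proof.* Rescale the loads so that $x_k\in\mathcal S$. Then $U_k(p)=1+\xi-\langle p,x_k\rangle$ and $W_k\equiv\xi$. As before, $F_k\le\xi Y_k(\xi)$.

*Step 1: the guarantee.* By the minimax theorem, some $\mu$ satisfies $\sum_h\mu_h\langle\bar c^{\,h},x\rangle\le\rho$ on $\mathcal S$. Put $\zeta=\xi/(1+\xi)$ and $\varphi(u)=(1-e^{-\zeta u})/\zeta$. The function $\varphi$ is concave and increasing, with $\varphi(0)=0$, $\varphi(u)\le u$ and $\varphi(1)\ge\frac12$.

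For a given client, put $z_h=\zeta^{-1}\log\langle\bar c^{\,h},x_k\rangle\ge0$. The tariff $(1+\xi)e^{-\zeta\tau}\bar c^{\,h}$ gives the rent $\xi\varphi(u)$, where $u=\tau-z_h$. Hence $F_k\ge\xi(1-u)Y_k(\xi\varphi(u))$. By concavity of the logarithm, $\sum_h\mu_hz_h\le\zeta^{-1}\log\rho$.

Apply Lemma 3.2 with $Y(u)=Y_k(\xi\varphi(u))$ and $Z=1+\zeta^{-1}\log\rho$, noting that $Y(1)\ge\frac12Y_k(\xi)$. Averaging as in Theorem 3.3 gives
$$\mathcal R^\times_{\kappa,m}(\xi)\ge\tfrac12e^{-\kappa}\rho^{-\kappa(1+\xi)/\xi}.$$

*Step 2: slopes.* Let $\bar x$ attain $\rho$. Put $v_t=\mathbf e_t/c_t$, $\nu=\rho/(\rho-1)$ and $s(p)=\max_t\langle p,\bar x-v_t\rangle\ge0$. We claim that
$$\langle p,\bar x\rangle\le\nu\,s(p)\qquad\text{for all }p\in\mathcal C.\tag{7}$$
Indeed, $s(p)=\langle p,\bar x\rangle-\lambda$ with $\lambda=\min_tp_t/c_t$. If $\lambda\le0$, the claim is immediate. If $\lambda>0$, then $p/\lambda$ is a ToU majorant of $c$. Hence $\langle p,\bar x\rangle\ge\rho\lambda$, which is (7).

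*Step 3: the population.* Fix $\epsilon\in(0,\frac12)$, and let $f(\theta)=1/(\nu-\theta)$ for $\theta\le1$. Take the lattice population with $J=T$ and
$$M=\Bigl\lceil\frac1{\epsilon\xi}\Bigr\rceil,\qquad x_k=\bar x+\frac1M\sum_tk_t(v_t-\bar x),\qquad\eta_j=\frac{\kappa}{M\xi}\,f\Bigl(\frac jM-3\epsilon\Bigr).$$
Here $\gamma(p)=s(p)/M$, and (L3) holds for $(1+\xi/\kappa)c$.

Below, $\xi$ is small, and constants depend on neither $\xi$ nor the menu. All $\eta_j$ lie in a fixed interval $[\eta_-,\eta_+]\subset(0,\infty)$. Thus the weight $w_0$ of the client $k=0$ is bounded away from zero, and $\Omega\le2\sum_{j\ge0}(j+1)^{T-1}(1+\eta_-)^{-j}$ is bounded.

*Step 4: the first accepting layer.* Consider a menu with $\Phi>0$. Every client has $\chi_k(\xi-A_k)\le\xi^\kappa$, so $w_0\chi_0(A_0-\xi)\le\Omega\xi^\kappa$. It follows that $A_0\le C\xi$ for a constant $C$.

Let $j_0$ be the first layer containing a client with $A_k\ge0$, and put $\theta_0=j_0/M$. We claim that every offer $p$ in the menu satisfies
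$$s(p)\ge f(\theta_0-\epsilon).\tag{8}$$
If $j_0=0$, this follows from (7) and $\langle p,\bar x\rangle\ge1-C\xi$. If $j_0\ge1$, the smallest bill on layer $j_0-1$ is $\langle p,\bar x\rangle-s(p)(j_0-1)/M$, and it exceeds $1$. By (7), $s(p)\ge f(\theta_0-1/M)$, which implies (8).

*Step 5: this layer is close to the last.* Suppose $\theta_0\le1-\epsilon$. The term of (5) for a client in layer $j$ is
$$\frac\kappa M\,\Theta_{j+1}\,\chi_k\,\bigl[f(j/M-3\epsilon)-s(p_k)\bigr].$$
For $j\le j_0+\epsilon M$, the bracket is at most $-\epsilon/(\nu+1)^2$ by (8). Layer $j_0+1$ lies in this range and is not the last. It contains a client with $A_k\ge f(-\epsilon)/M$, obtained by one step along the largest slope from a client of layer $j_0$ with nonnegative rent. Its term is at most $-C_1M^{-2}\Theta_{j_0}$, with $C_1>0$.

A positive term requires $j>j_0+\epsilon M$ and $s(p_k)<f(1)$. In that case $A_k\le A_0+f(1)$, so $\chi_k$ is bounded. The positive terms and the last term of (5) therefore total at most
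$$C_2(M+1)^T(1+\eta_-)^{-\epsilon M}\Theta_{j_0}.$$
For small $\xi$ this gives $\Phi<0$, a contradiction.

*Step 6: conclusion.* A menu with $\Phi>0$ thus has $j_0>(1-\epsilon)M$, and so $\Phi\le2\xi^\kappa(M+1)^T\Theta_{\lceil(1-\epsilon)M\rceil}$. Lemma 3.4(b) and a Riemann sum give
$$\limsup_{\xi\to0}\ \xi\log\mathcal R^\times_{\kappa,m}(\xi)\le-\frac1\epsilon\int_0^{1-\epsilon}\log\bigl(1+\kappa\epsilon f(\theta-3\epsilon)\bigr)d\theta .$$
As $\epsilon\to0$, the right side tends to $-\kappa\int_0^1f(\theta)\,d\theta=-\kappa\log\rho$. ∎

### 4.3 Day-dependent schedules

In [BvAB+26, Appendix C.5], one offer specifies a ToU tariff for each of $D$ days and is accepted or refused as a whole. Suppose that the days have equal weights and the same cost, and that each client has the same rigid load every day. The offer then acts only through its average tariff, which ranges over
$$\mathcal C_D=\tfrac1D(\mathcal C+\dots+\mathcal C).$$

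**Proposition 4.3.** *Let $\mathcal H$ consist of all two-period schedules whose peak period has $L$ steps, $1\le L<T$, in at most two cyclic blocks.*

1. *If $D\ge T-1$, the PoR is zero for every such rigid population.*
2. *If $1\le D\le T-2$, then for Lebesgue-almost every $c$ the law of Corollary 3.6 holds with $a=0$ and a positive index, defined using $\mathcal C_D$.*

*Proof.* Let $\mathcal K$ be the convex cone generated by $\pm\mathbf 1$ and the indicator vectors of the admissible peak periods. The $T$ rotations of any such indicator sum to $L\mathbf 1$, so $\mathcal K$ is a linear space. A single peak block ending at $t$ stays admissible when $t$ is replaced by $t+1$. Hence $\mathbf e_{t+1}-\mathbf e_t\in\mathcal K$ for all $t$, and $\mathcal K=\mathbb R^T$.

By Carathéodory's theorem for cones in $\mathbb R^T/\mathbb R\mathbf 1$, every vector is a constant plus a nonnegative combination of $T-1$ indicators. Thus $\mathcal C_D=\mathbb R^T$ for $D\ge T-1$, which proves item 1.

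For $D\le T-2$, the set $\mathcal C_D$ is a finite union of polyhedral cones of dimension at most $D+1<T$. It is closed, has measure zero, and is invariant under adding constants. Section 3 used only closedness, this invariance, and the fact that $c$ lies outside the set. ∎

A menu lets the client pay the smallest of several bills, whereas a rotation makes it pay their average. This is why the two extensions behave so differently.

## 5 Case study: the French cost profile

The costs in [BvAB+26, Figure 4] for hours $1,\dots,24$, in €/MWh, are

148, 134, 125, 117, 113, 118, 133, 158, 171, 162, 149, 140, 132, 123, 122, 127, 138, 155, 173, 188, 184, 177, 174, 160.

The two-period family has eight off-peak hours in at most two blocks. Every majorant $\bar c^{\,h}$ has peak level $188$. We take $a=0$ and $\mathcal D=\Delta$, and apply Proposition 4.1.

- *Imposed schedule.* Nine hours cost at most $133$, so one of them is a peak hour. Hence $\mathcal I\ge55$ whenever $\mathcal H$ is reduced to one schedule.
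- *Joint design, upper bound.* Mix equally the off-peak sets $\{2,\dots,7,15,16\}$, $\{3,\dots,6,14,\dots,17\}$ and $\{4,5,6,12,\dots,16\}$. Their off-peak levels are $134$, $138$ and $140$. The largest mean overcharge is $40$, at hours 1 and 13, so $\mathcal I\le40$.
- *Joint design, lower bound.* Take $x$ uniform on hours 1–7 and 11–18, whose costs sum to $1974$. Every off-peak level is at least $132$. Hence $\mathcal I\ge(15\cdot188-8\cdot56-1974)/15>26$.

For thin margins, one jointly designed offer therefore has an exponentially larger worst-case share than a menu of any fixed size on an imposed schedule.

**Remark 5.1 (Price bounds).** Our upper bounds remain valid under price bounds that allow the tariff in (L3). The guarantees require the bounds to allow the discounted tariffs used in their proofs. In the setting of Proposition 4.1, these can be taken to be $\bar c^{\,h}+s\mathbf 1$ with $-\mathcal I\le s\le\xi$. For the jointly designed family above, they lie in the range $[50,350]$ €/MWh of [BvAB+26] whenever $\xi\le162$.

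## 6 Concluding observations and perspectives

Against a cost-plus outside tariff, the share of profit that a ToU offer can secure on every population decays exponentially in the inverse margin, and vanishes once flexibility reaches a threshold. The rate is $\mathcal I$ under hard participation and $2\mathcal I$ under quadratic regularization. The regularizer thus affects the worst-case economics of the model as well as its smoothness.

These are worst-case statements, and they are consistent with the modest losses reported in [BvAB+26]. The extremal populations have widely varying weights. At the margin used in that study, the polynomial factor in Theorem 3.5 also makes the bound numerically uninformative for $\mathcal D=\Delta$. We have not determined the true order of this factor, nor the exponent for proportional margins with flexible clients.
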